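# When Do Additional Datasets Improve Classification? An Exact Minimax Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian classes accompanied by auxiliary datasets of arbitrary joint covariance, we determine the exact minimax classification error when the dimension is proportional to the number of labels, and we give an explicit rule that attains it. This yields a necessary and sufficient condition for additional datasets to improve classification. When the condition holds, a sample of the additional datasets helps as soon as its size is any positive fraction of the dimension.

## 1. Introduction

The same objects are often recorded several times, in different languages or by different instruments, although only one record will be at hand when a new object must be classified. The other records can still guide the choice of a projection. Shen, Sun, Tang and Priebe [1] asked when this pays, and by how much.

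In their setting, a feature $X\in\mathbb R^m$ with label $Y\in\{1,\dots,K\}$ is accompanied by auxiliary features $Z_s\in\mathbb R^{m_s}$, $s=1,\dots,S$. A projection of $X$ is derived from the joint population covariance, by Canonical Correlation Analysis (CCA) [2] for one auxiliary feature and by Generalized CCA (GCCA) [3] for several. A classifier is then trained on labeled copies of the projected $X$. They give sufficient conditions for GCCA to improve CCA. These conditions require the signal coordinates of each $Z_s$ to be class-wise multiples of those of $X$, plus noise. They also show that an additional dataset can make GCCA worse.

Three questions are left open. Which datasets help when the covariance has no special form? How should one decide which to include? How large must the sample be, relative to the dimension, for the benefit to appear?

We study these questions for Gaussian classes with a common covariance, with $m$ proportional to the number of labels. We impose no rank, independence or commutation condition on the cross-covariances, and we compare all procedures with each other.

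The answer is expressed through products $W$ of cross-correlation matrices along closed walks $X\to Z_{s_1}\to\cdots\to Z_{s_l}\to X$. The walks through a collection $T$ of datasets generate a noncommutative algebra. The class means define a positive functional on this algebra, and its Radon–Nikodym derivative $h_T$ with respect to the trace determines the minimax error. Additional datasets help if and only if they change $h_T$. One polynomial-time rule attains the minimax error for every collection, so no selection of datasets is needed.

Section 2 gives the definitions and Section 3 the results. Section 4 discusses earlier work and limitations, Section 5 evaluates an example, and Section 6 contains the proofs.

## 2. Preliminaries

A prime denotes transpose, and $\gamma_V$ is the $N(0,V)$ density. All features are centered and have finite variances. We write $Z_0=X$ and $\Sigma_{st}=E(Z_sZ_t')$. As in [1], $X$ is whitened, so that $\Sigma_{00}=I$.

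The class probabilities $p_k>0$ are known. Put $d=K-1$ and fix scores $y_1,\dots,y_K\in\mathbb R^d$ with $\sum p_ky_k=0$ and $\sum p_ky_ky_k'=I$. Gaussian classes with a common nonsingular covariance then take the form
$$X\mid Y=k\ \sim\ N(My_k,\ I-MM'),\qquad M\in\mathbb R^{m\times d},\quad M'M\prec I,\tag{1}$$
where $M$ is unknown. This is also the law of $X$ given $y=y_k$ in the regression model $X\sim N(0,I)$, $y=M'X+N(0,I-M'M)$. Its density is therefore
$$\gamma_I(x)\,\ell_k(M'x;M'M),\qquad \ell_k(u;Q)=\gamma_{I-Q}(y_k-u)/\gamma_I(y_k).\tag{2}$$
For $0\preceq Q\prec I$ define
$$L(Q)=1-E\max_k p_k\ell_k(\zeta;Q),\qquad \zeta\sim N(0,Q).$$
If $A$ has orthonormal columns, the Bayes error of $A'X$ is $L(M'AA'M)$. For two equally likely classes, $L(Q)=\Phi(-\sqrt{Q/(1-Q)})$, with $\Phi$ the standard normal distribution function.

Let $T\subseteq\{1,\dots,S\}$. A *walk in $T$* is a finite string $w=(s_1,\dots,s_l)$ in $T\cup\{0\}$. Its $m\times m$ *walk matrix* is
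$$W=\Sigma_{0s_1}\Sigma_{s_1s_1}^{+}\Sigma_{s_1s_2}\cdots\Sigma_{s_ls_l}^{+}\Sigma_{s_l0},$$
where $+$ denotes the pseudoinverse, and $W=I$ for the empty walk.

Let $\mathcal H$ be the Euclidean space of random variables spanned by all feature coordinates, and let $P_s$ project onto the span of the coordinates of $Z_s$. Identifying the range of $P_0$ with $\mathbb R^m$, we have $W=P_0P_{s_1}\cdots P_{s_l}P_0$. Thus $\|W\|\le1$, and walk matrices are closed under products and transposes.

We consider sequences of problems indexed by $m$, with $n$ labeled observations.

**Assumption 1.** $K$, $S$ and the $p_k$ are fixed, and $n/m\to\alpha\in(0,\infty)$. For every walk, $m^{-1}\operatorname{tr}W$ and $M'WM$ converge. The limit $R=\lim M'M$ satisfies $\Delta:=I-R\succ0$.

The convergence for all walks always holds along a subsequence. We call these limits the *profile*, and we let $\Omega$ be the family of all sequences with a given profile. For fixed $m$, the quantities $\operatorname{tr}W$ and $M'WM$ determine $M$ and the walk matrices up to a rotation of $\mathbb R^m$ [4]. Minimaxity over $\Omega$ is thus a local notion.

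**Definition 1.** A *$T$-rule* builds a classifier of $X$, for each $m$, from the covariance of $(X,(Z_s)_{s\in T})$ and $n$ independent copies of $(X,Y)$. Its *error* is its probability of misclassifying a new copy. The minimax error is
$$L_T=\inf_{T\text{-rules}}\ \sup_{\Omega}\ \limsup_{m\to\infty}\ \text{error}.$$
For $T\subset U$, we say that *$U$ improves $T$* if $L_U<L_T$.

CCA or GCCA, with any criterion, any projection dimension and any subsequent classifier, is such a rule.

We regard $m\times d$ matrices as vectors in $\mathbb R^m\otimes\mathbb R^d$, and we write $B$ for $I\otimes B$ when $B$ is $d\times d$. A *polynomial* is a sequence $a=\sum_wW\otimes B_w$, where the sum is over finitely many walks in $T$ and the coefficients $B_w\in\mathbb C^{d\times d}$ do not depend on $m$. The closure of the polynomials in the norm $\sup_m\|a\|$ is a $C^*$-algebra $\mathcal A_T$. It carries a trace and a positive functional,
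$$\tau(a)=\lim m^{-1}\operatorname{tr}a,\qquad \varphi(a)=\lim\langle M,aM\rangle .$$
The $d\times d$ partial trace $\tau_d(a)$ is defined by $\operatorname{tr}(B\tau_d(a))=\tau(Ba)$ for all $B$.

We use the following standard facts [5]. Both functionals extend normally to the enveloping von Neumann algebra $\mathcal M_T=\mathcal A_T^{**}$. The null ideal of $\tau$ is $z_T\mathcal M_T$ for a central projection $z_T$. Every normal positive functional on $(1-z_T)\mathcal M_T$ has a unique positive density in $L^1(\tau)$. For $T\subset U$, the algebra $\mathcal M_T$ and its $L^1$ space embed in those of $U$.

**Definition 2.** The *label density* of $T$ is the unique $h_T\ge0$ in $L^1(\mathcal M_T,\tau)$ such that
$$\varphi(a)=\tau(h_Ta)+\varphi(z_Ta),\qquad a\in\mathcal M_T.\tag{3}$$

This is the Lebesgue decomposition of $\varphi$. Suppose that $h\ge0$ is integrable, possibly in a larger algebra, and that $\tau(h\,\cdot)\le\varphi$ on $\mathcal M_T$. Then
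$$\tau(hb)=\tau(h(1-z_T)b)\le\varphi((1-z_T)b)=\tau(h_Tb)\qquad(0\le b\in\mathcal M_T).\tag{4}$$
So $h_T$ is the largest density lying below $\varphi$, and it depends only on the profile.

For two classes and one auxiliary dataset, everything is commutative. Then $\tau$ is the limiting distribution of the squared canonical correlations, and $\varphi$ weights each of them by the squared component of $M$ along its canonical vector. The function $h_T$ is the ordinary density of the absolutely continuous part of $\varphi$.

## 3. Main Results

Write $h:\kappa=\kappa-\kappa(h+\kappa)^{-1}\kappa$ for the parallel sum, which equals $(h^{-1}+\kappa^{-1})^{-1}$ when $h$ is invertible. By Lemma 2 below, the $d\times d$ equation
$$V=\Delta+\tau_d\big(h_T:(V/\alpha)\big)\tag{5}$$
has a unique solution $V_T\succ0$. Put $Q_T=I-V_T$, so that $0\preceq R-\tau_d(h_T)\preceq Q_T\preceq R$. For two classes the equation reads
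$$Q_T=R-\tau\!\left(\frac{(1-Q_T)\,h_T}{1-Q_T+\alpha h_T}\right).$$

The following *walk rule* requires no knowledge of the profile. Set aside $\lceil\sqrt n\rceil$ labeled observations, and continue to write $n$ for the number remaining. Let $\mathbf X$ and $\mathbf Y$ have the remaining features and scores as rows. Put $\bar M=\mathbf X'\mathbf Y/n$ and $\hat\Delta=(1+m/n)I-\bar M'\bar M$. For $2\le j\le2+\log\log m$, carry out three steps.

1. Among $b=\sum_w(W\otimes B_w+W'\otimes B_w')$, with real coefficients and walks in $T$ of length at most $j$, minimize the quadratic function
$$\|(1-b)\bar M\|_F^2+\tfrac2n\operatorname{tr}b+\tfrac1j\textstyle\sum_w\|B_w\|_F^2 .$$
2. Clip the eigenvalues of the minimizer to $[1/j,1-1/j]$. Call the result $\hat c_j$, and put $\hat\Lambda_j=\hat c_j^{-1}-1$.
3. Let $\hat A_j$ minimize $n^{-1}\|(\mathbf Y-\mathbf XA)\hat\Delta^{-1/2}\|_F^2+\langle A,\hat\Lambda_jA\rangle$ over $A\in\mathbb R^{m\times d}$.

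Finally, let $A$ be an orthonormal basis for the span of the columns of all the $\hat A_j$. Estimate $A'M$ by the average of $A'Xy_Y'$ over the observations set aside. Classify $A'X$ by the linear discriminant of model (1), using this estimate. If an estimated covariance is not positive definite, classify arbitrarily.

**Theorem 1.** *Under Assumption 1, $L_T=L(Q_T)$ for every $T$. More precisely:*

*(a) On every sequence in $\Omega$, the error of the walk rule has upper limit at most $L(Q_T)$.*

*(b) For every $T$-rule there is a sequence in $\Omega$ on which its error has lower limit at least $L(Q_T)$.*

The formula identifies exactly which datasets help.

**Theorem 2.** *Let $T\subset U$. Then $Q_T\preceq Q_U$, and the following are equivalent:*

*(i) $U$ does not improve $T$;*

*(ii) $h_U=h_T$;*

*(iii) $\varphi(a)=\tau(h_Ta)+\varphi(z_Taz_T)$ for every $a\in\mathcal A_U$.*

*In particular, whether $U$ improves $T$ does not depend on $\alpha$.*

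For $T=\emptyset$ we have $h_T=R$ and $z_T=0$. Hence a collection of auxiliary datasets is useful if and only if one of its walks satisfies
$$\lim M'WM\ \ne\ R\cdot\lim m^{-1}\operatorname{tr}W .$$
The correlation along the class means may be larger or smaller than the average. Either kind of difference can be exploited.

The projections in [1] have low dimension and are chosen without the labels. We can determine the cost of that restriction.

**Corollary 1.** *Restrict $T$-rules to classifiers of $A'X$, where $A$ is a function of the available covariance alone and has at most $\varepsilon m$ columns. As $\varepsilon\downarrow0$, their minimax error tends to $L(R-\tau_d(h_T))$. If $h_T=0$, this limit and $L_T$ both equal the Bayes error $L(R)$. Otherwise*
$$L(R)<L_T<L(R-\tau_d(h_T)).$$

Monotonicity is the only general constraint on the values of different collections. The next statement is an analogue, for auxiliary datasets, of the theorem of Cover and Van Campenhout on feature subsets [6].

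**Corollary 2.** *Fix $K=2$, $R\in(0,1)$ and $\alpha$, which determine $L_\emptyset$. Let $T\mapsto\lambda_T\in[L(R),L_\emptyset]$ be nonincreasing under inclusion, with $\lambda_\emptyset=L_\emptyset$. Then some profile has $L_T=\lambda_T$ for all $T$.*

Lastly, suppose that the covariances involving the additional datasets are unknown. Call a sequence *$C$-regular* if $m_s\le Cm$, $\Sigma_{ss}\succeq I/C$, and every unit linear form in $(Z_0,\dots,Z_S)$ has sub-Gaussian norm at most $C$. An *augmented $T$-rule* also receives $N$ independent unlabeled copies of $(X,(Z_s)_{s\in U})$.

**Theorem 3.** *Suppose that $U$ improves $T$ and that $\Omega$ contains a regular sequence.*

*(a) If $\liminf N/m>0$, then for each $C$ there is an augmented $T$-rule whose error has upper limit strictly below $L_T$ on every $C$-regular sequence in $\Omega$. It uses the unlabeled sample only to estimate covariance blocks.*

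*(b) If $N/m\to0$, then for every augmented $T$-rule there is a regular sequence in $\Omega$ on which its error has lower limit at least $L_T$.*

## 4. Discussions

The closest exact minimax result is Dicker's theorem [7] that ridge regression is asymptotically minimax over spheres, in the tradition of Pinsker [8]. It is the regression counterpart of the case $T=\emptyset$, $K=2$.

Dobriban and Wager [9] compute limiting errors of ridge regression and regularized discriminant analysis. Wu and Xu [10] optimize the penalty matrix when the second moments of the coefficients are given. Ignatiadis and Lolas [11] tune group-wise penalties optimally from the data. These works optimize within a class of penalized estimators. Theorem 1 is a bound over all rules, with noncommuting side information and no prior supplied.

Kakade and Foster [12] built a penalty from the CCA of two views, and bounded its risk under a redundancy assumption. Sharp high-dimensional results for CCA [13, 14] and for spiked multi-view models [15, 16] concern cross-structure of finite rank. Here the cross-covariances may have full rank, as they do in the simulations of [1].

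Several ingredients are borrowed. Step 1 of the walk rule minimizes an unbiased risk estimate, as in [17], and Step 3 is a form of penalized discriminant analysis [18]. Noncommutative polynomial filters are used in signal processing [19]. The link between parallel sums and Lebesgue decompositions goes back to Ando [20].

The results have three limitations. First, unlike [1], we require Gaussian classes with a common covariance, although the auxiliary features may have any distribution with finite variances. Second, the statements are asymptotic and give no rate. Third, Theorem 3 answers the sample-size question of [1] only when the covariance of the datasets already in use is known. We do not determine the exact minimax error when every covariance block is estimated from $O(m)$ observations.

## 5. Numerical Illustration

The following example is patterned on the simulation in [1]. Take two equally likely classes and whitened $X,Z_1,Z_2\in\mathbb R^m$ with
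$$\Sigma_{01}=\Sigma_{02}=I/2,\qquad \Sigma_{12}=\Pi/4 .$$
Here $\Pi$ is a projection of rank $\theta m+o(m)$ whose range contains $M$.

Neither auxiliary dataset helps alone, since $h_{\{1\}}=h_{\{2\}}=h_\emptyset=R$. The walk $(1,2)$ has matrix $\Pi/16$. It follows that $h_{\{1,2\}}=(R/\theta)\Pi$ for $\theta>0$, and $h_{\{1,2\}}=0$ for $\theta=0$. With $\beta=\alpha/\theta$, equation (5) gives
$$Q_{\{1,2\}}=\tfrac12\Big(1+\beta R-\sqrt{(1+\beta R)^2-4\beta R^2}\Big).$$
The table evaluates the limiting errors at $R=1/2$ and $\alpha=1$. Its entries come from the formulas, not from simulation.

| | $\theta=1$ | $\theta=0.5$ | $\theta=0.1$ | $\theta=0$ |
|---|---|---|---|---|
| at most one auxiliary dataset | 31.4% | 31.4% | 31.4% | 31.4% |
| both datasets | 31.4% | 26.0% | 18.3% | 15.9% |
| both, projections as in Corollary 1 | 50% | 50% | 50% | 15.9% |

## 6. Proofs

We drop the subscript from $h_T$ and $z_T$ when $T$ is fixed, and we write $\|a\|_2=\tau(a^*a)^{1/2}$.

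Kaplansky's density theorem [5] says that a self-adjoint element of $\mathcal M_T$ is a strong limit of a bounded net of self-adjoint elements of $\mathcal A_T$. Complex conjugation extends to $\mathcal M_T$ and fixes $z$ and $h$, so approximants to them may be replaced by their real parts. Approximating $z$ and $h^{1/2}$, we obtain real symmetric polynomials $g_j$ and $H_j\ge1/j$ with
$$\varphi((g_j-z)^2)+\tau(g_j^2)\to0,\qquad \tau|H_j-h|\to0.\tag{6}$$

### 6.1 Three lemmas

**Lemma 1.** *$L$ is continuous. If $Q_1\preceq Q_2$ and $Q_1\ne Q_2$, then $L(Q_2)<L(Q_1)$.*

*Proof.* Whitening the within-class covariance shows that $L(Q)$ is the Bayes error for an observation $N(\Gamma^{1/2}y_k,I)$, where $\Gamma=(I-Q)^{-1}-I$. This gives continuity.

The experiment for $Q_2$ is equivalent to that for $Q_1$ together with an independent observation $N((\Gamma_2-\Gamma_1)^{1/2}y_k,I)$, whose means are not all equal. Whichever class the first observation favors, some other class has an unbounded likelihood ratio against it in the second. With positive probability that class has strictly larger posterior probability. ∎

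For $0\le c\le1$ and a $d\times d$ matrix $V\succ0$, put
$$\Theta=(1-c+cV^{-1})^{-1},\qquad \bar G=\Theta c,\qquad D=\Theta(1-c).$$
If $c$ is invertible and $\Lambda=c^{-1}-1$, then $\bar G=(\Lambda+V^{-1})^{-1}$ and $D=\bar G\Lambda=1-\bar GV^{-1}$. Hence $0\le\bar G\le V$, and $\Theta=\bar G+D$ is bounded in terms of $\|V\|$ and $\|V^{-1}\|$ alone. By norm approximation, $\Theta$ exists and obeys the same bound for every $0\le c\le1$. The resolvent identity shows that $\bar G$ and $D$ are $\|\cdot\|_2$-continuous in $(c,V)$.

Call $c$ *admissible* if $c=\alpha H(1+\alpha H)^{-1}$ for an integrable $H\ge0$. In that case $\bar G/\alpha=H:(V/\alpha)\le H$. We write $c_T$ for the admissible element with $H=h_T$.

**Lemma 2.** *For admissible $c$ and any $\Delta\succ0$, the map $F(V)=\Delta+\tau_d(\bar G)/\alpha$ has a unique fixed point $V\succ0$. If $F(V_0)\preceq V_0$ then $V\preceq V_0$, and likewise with both inequalities reversed. The fixed point is continuous in $(c,\Delta)$, with $\|\cdot\|_2$ on admissible $c$.*

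*Proof.* The map $F$ is continuous and increasing, and $\Delta\preceq F\preceq\Delta+\tau_d(H)$. Iteration from $\Delta$, or from any $V_0$ comparable with $F(V_0)$, therefore converges monotonically to a fixed point. Moreover,
$$F(tV)\preceq tF(V)-(t-1)\Delta\qquad(t\ge1).$$
Let $V_1,V_2$ be fixed points, and let $t$ be the least number with $V_2\preceq tV_1$. If $t>1$, then $V_2\preceq F(tV_1)\prec tV_1$, a contradiction. By symmetry $V_1=V_2$.

At the fixed point, $F(tV)\prec tV$ and $F(V/t)\succ V/t$ for each $t>1$. These strict inequalities persist under small changes of $(c,\Delta)$. They confine the new fixed point between $V/t$ and $tV$. ∎

We will use a coupling with the regression model. Write $\mathbf X=\mathbf YM'+\mathbf E(I-MM')^{1/2}$ with $\mathbf E$ standard Gaussian, and let $\mathbf Y^\circ$ be an independent standard Gaussian $n\times d$ matrix. Both $\mathbf Y'\mathbf Y/n$ and $\mathbf Y^{\circ\prime}\mathbf Y^\circ/n$ tend to $I$. So there is an orthogonal $O=O(\mathbf Y,\mathbf Y^\circ)$ with $\|O\mathbf Y-\mathbf Y^\circ\|=o_P(\sqrt n)$.

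Put $\mathbf X^\circ=\mathbf Y^\circ M'+O\mathbf E(I-MM')^{1/2}$. Then $(\mathbf X^\circ,\mathbf Y^\circ)$ is a sample from the regression model described after (1). Passing to it changes $\mathbf X'\mathbf X/n$ and $\mathbf X'\mathbf Y/n$ by $o_P(1)$ in operator norm.

**Lemma 3.** *Let $\Lambda\in\mathcal A_T$ be real, positive and invertible, and let $\Delta\succ0$ be arbitrary. Put $G=(\Lambda+n^{-1}\mathbf X'\mathbf X\otimes\Delta^{-1})^{-1}$. Let $V$ be the fixed point for $c=(1+\Lambda)^{-1}$, and let $\bar G=(\Lambda+V^{-1})^{-1}$. For bounded deterministic vectors $u$ and matrices $a$, both $\langle u,(G-\bar G)u\rangle$ and $m^{-1}\operatorname{tr}a(G-\bar G)$ tend to zero in probability.*

*Proof.* This is the leave-one-out method of [21] with matrix coefficients. By the coupling, take $\mathbf X$ standard Gaussian. We have $\|G\|=O(1)$ and $\|(\mathbf X\otimes I)G\|=O(\sqrt n)$. So $\langle u,Gu\rangle$ and $m^{-1}\operatorname{tr}aG$ are $O(n^{-1/2})$-Lipschitz in $\mathbf X$, and their variances vanish by the Gaussian Poincaré inequality.

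Let $x$ be the first observation and $\mathbf x=x\otimes I_d$. Let $G_1$ be $G$ with that observation omitted, and put $V_1=\Delta+\mathbf x'G_1\mathbf x/n$ and $\tilde V=EV_1$. Then $V_1\succeq\Delta$, and $V_1-\tilde V\to0$ in $L^2$. Woodbury's identity gives
$$G_1-G=n^{-1}G_1\mathbf xV_1^{-1}\mathbf x'G_1,\qquad G\mathbf x\Delta^{-1}=G_1\mathbf xV_1^{-1}.$$
The first identity yields $\|EG_1-EG\|=O(1/n)$. The second, with exchangeability, yields
$$1=(EG)\Lambda+E(G_1\mathbf xV_1^{-1}\mathbf x').$$

For unit vectors $u,v$, the vectors $\mathbf x'G_1u$ and $\mathbf x'v$ have bounded fourth moments. Replacing $V_1$ by $\tilde V$ therefore costs $o(1)$ in operator norm, and $EG=(\Lambda+\tilde V^{-1})^{-1}+o(1)$. Taking partial traces, every limit point of the bounded sequence $\tilde V$ is a fixed point of $F$. Hence $\tilde V\to V$. ∎

### 6.2 Proof of Theorem 1(a)

*The penalty.* The representation of $\mathbf X$ gives $\bar M=M+\Xi/\sqrt n+o_P(1)$, with $\Xi$ standard Gaussian. Thus $\langle\bar M,a\bar M\rangle\to\varphi(a)+\tau(a)/\alpha$ and $\hat\Delta\to\Delta$ in probability. Up to additive constants, the first two terms in Step 1 converge to
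$$J(b)=\varphi((1-b)^2)+\tau(b^2)/\alpha=\text{const}+\varphi(z(1-b)^2)+\tau\big((h+1/\alpha)(b-c_T)^2\big).$$
The second equality uses (3) and $(h+1/\alpha)c_T=h$.

For fixed $j$, the limiting penalized criterion is a strictly convex quadratic in finitely many coefficients. So the fitted coefficients converge in probability to those of a deterministic polynomial $b_j$.

The minimum of $J$ over self-adjoint elements of $\mathcal M_T$ is attained at $z+c_T$. By Kaplansky's theorem it is approached by real symmetric polynomials. Comparing $b_j$ with any fixed such polynomial shows that $J(b_j)$ tends to this minimum.

Let $c_j$ be $b_j$ clipped as in Step 2. Clipping to $[0,1]$ is the $\|\cdot\|_2$-projection onto $\{0\le c\le1\}$, and it does not increase $(1-b)^2$. The further clipping moves an element by at most $1/j$ in norm. Therefore
$$\|c_j-c_T\|_2\to0,\qquad \varphi(z(1-c_j)^2)\to0.\tag{7}$$

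*The estimation error for fixed $j$.* Put $\Lambda=c_j^{-1}-1$, and let $G,V,\bar G,D$ be the corresponding objects. At a cost of $o_P(1)$ in $\hat A_j$, we may replace $(\hat\Lambda_j,\hat\Delta)$ by $(\Lambda,\Delta)$ and pass to the regression model with noise covariance $\Delta$. Then
$$e:=\hat A_j-M=G(\eta-\Lambda M),\qquad \eta\mid\mathbf X\sim N\big(0,(G^{-1}-\Lambda)/n\big).$$
The conditional covariance of $G\eta$ has norm $O(1/n)$. So for a real $d\times d$ matrix $B\succeq0$,
$$\operatorname{tr}(Be'e)=\langle\Lambda M,GBG\Lambda M\rangle+n^{-1}\operatorname{tr}(BG)-n^{-1}\operatorname{tr}(\Lambda GBG)+o_P(1).$$

Apply Lemma 3 to $\Lambda+tB$ for small $|t|$, obtaining $G_t$ and $V_t$. The quadratic forms and normalized traces of $G_t$ have uniformly bounded second derivatives in $t$. Their limits are therefore differentiable, and their first derivatives converge in probability. In particular $V_t$ is differentiable and decreasing.

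Write $\dot V$ for its derivative at $0$, and put $\tilde B=B-V^{-1}\dot VV^{-1}\succeq0$. At $t=0$ the derivatives of $G_t$ and $\bar G_t$ are $-GBG$ and $-\bar G\tilde B\bar G$. We conclude that, in probability,
$$\operatorname{tr}(Be'e)\to\operatorname{tr}B(V-\Delta)+\varphi(D^*\tilde BD)-\tau(\tilde BD\bar G)/\alpha.\tag{8}$$

We need a bound on $\tilde B$ that does not involve $\Lambda$. Let $\lambda=\|V^{1/2}\tilde BV^{1/2}\|$. Since $\bar GV^{-1}\bar G\le\bar G$,
$$-\dot V=\tau_d(\bar G\tilde B\bar G)/\alpha\preceq\lambda(V-\Delta).$$
Hence $V^{1/2}\tilde BV^{1/2}\preceq V^{1/2}BV^{1/2}+\lambda(I-V^{-1/2}\Delta V^{-1/2})$. Taking norms gives $\lambda\le\|B\|\|V\|^2\|\Delta^{-1}\|$.

*The limit $j\to\infty$.* By (7) and Lemma 2, $V\to V_T$, so $\tilde B$ stays bounded. Since $D=\Theta(1-c_j)$, the singular contribution $\varphi(zD^*\tilde BD)$ is $O(\varphi(z(1-c_j)^2))$ and vanishes. By (3), what remains of the last two terms of (8) is
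$$\tau\big(\tilde BD(hD^*-\bar G/\alpha)\big).$$
The operators $D$ and $\bar G$ converge boundedly in $\|\cdot\|_2$ to their values at $(c_T,V_T)$. At those values $hD^*=\bar G/\alpha$, because $\alpha h(1-c_T)=c_T$. As $h$ is integrable, the displayed term tends to zero.

Thus the limit in probability of $e'e$ tends to $V_T-\Delta=R-Q_T$ as $j\to\infty$.

*Classification.* If the columns of a matrix $\hat A$ lie in the range of $A$, then
$$M'AA'M\succeq M'M-(M-\hat A)'(M-\hat A).\tag{9}$$
Every fixed $j$ is eventually used by the rule. So $M'AA'M\succeq Q_T-o_P(1)I$, and by Lemma 1 the Bayes error of $A'X$ is at most $L(Q_T)+o_P(1)$.

The held-out estimate of $A'M$ has mean squared error $O(n^{-1/2}\log\log m)$. The estimated and true class distributions differ only on a subspace of dimension at most $2d$, so their total variation distances vanish in probability. The excess error of the plug-in discriminant therefore vanishes too. ∎

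### 6.3 Proof of Theorem 1(b)

Fix a reference sequence in $\Omega$, with mean matrix $M$. We will draw a new mean matrix $\tilde M$ from a Gaussian prior. We will then alter the datasets outside $T$ so that the full profile is restored.

**Lemma 4.** *Let $H\in\mathcal A_T$ be real, positive and invertible. Let $\pi=N(M_0,H/m)$, where $M_0'M_0+\tau_d(H)\to R^\circ\prec I$. Draw $\tilde M$ from $\pi$, conditioned on a set of probability tending to one on which $\tilde M'\tilde M\prec I$. Let $V^\circ$ solve (5) with $H$ and $\Delta^\circ=I-R^\circ$ in place of $h_T$ and $\Delta$. Then the least prior-averaged error has lower limit at least $L(I-V^\circ)$.*

*This remains true if the rule receives an extra observation, conditionally independent of everything else given $\tilde M$, whose law has Kullback–Leibler divergence $o(m)$, uniformly in $\tilde M$, from a law not depending on $\tilde M$.*

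*Proof.* Choose $\delta_m\to0$ slowly. Conditioning further on $\|\tilde M'\tilde M-R^\circ\|\le\delta_m$ changes errors by $o(1)$.

Let $\nu$ be the Gaussian posterior computed from $(\mathbf X,\mathbf Y)$ in the regression model with prior $\pi$ and noise covariance $\Delta^\circ$. Call its mean $\hat M$. Its covariance is $G/n\le H/m$, where $G$ is as in Lemma 3 with $\Lambda=(m/n)H^{-1}$. By that lemma, the partial trace of $G/n$ tends to $V^\circ-\Delta^\circ$ in probability.

We claim that $P(\tilde M\in\mathcal B)\to0$ for any set $\mathcal B$ that depends on the observations and on independent randomness and satisfies $\nu(\mathcal B)\le2e^{-\epsilon m}$, with $\epsilon>0$ fixed.

Extend $\gamma_V$ to matrices by multiplying over rows. By (2), the density of $(\tilde M,\mathbf X)$ given $\mathbf Y$ is eventually at most
$$2\pi(\tilde M)\,\gamma_I(\mathbf X)\,\gamma_{I-\tilde M'\tilde M}(\mathbf Y-\mathbf X\tilde M)/\gamma_I(\mathbf Y).$$
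Restrict to the event that $\|\mathbf Y-\mathbf X\tilde M\|_F^2\le C_0n$ and $\|\mathbf Y'\mathbf Y/n-I\|\le\delta_m$. Its probability tends to one for a large constant $C_0$. On this event, replacing $I-\tilde M'\tilde M$ by $\Delta^\circ$ costs a factor $e^{o(m)}$.

The numerator then becomes $2\nu(\tilde M)q(\mathbf X,\mathbf Y)$, where $q$ is the marginal density in the regression model. Moreover,
$$\int q(\mathbf X,\mathbf Y)\,d\mathbf X=E_\pi\,\gamma_{\Delta^\circ+\tilde M'\tilde M}(\mathbf Y)\le\sup_V\gamma_V(\mathbf Y)=e^{o(m)}\gamma_I(\mathbf Y),$$
since the supremum is attained at $\mathbf Y'\mathbf Y/n$. So the restricted event $\{\tilde M\in\mathcal B\}$ has probability at most $e^{-\epsilon m+o(m)}$.

With an extra observation, this bound holds under the law $P^0$ in which that observation is drawn independently from its reference law. The inequality
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|P^0)+\log2}{\log(1/P^0(\mathcal E))}$$
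then completes the proof of the claim.

Let $M_1=\tilde M$, and let $M_2$ be an independent draw from the true posterior. Under $\nu$, Lipschitz functions concentrate with exponentially small tails. The claim therefore gives, in probability,
$$(M_1-\hat M)'(M_1-\hat M)\to V^\circ-\Delta^\circ,\qquad \hat M'(M_1-\hat M)\to0,\qquad M_2'(M_1-\hat M)\to0 .$$
Put $Q^\circ=I-V^\circ$. By exchangeability, $M_i'M_i\to R^\circ$, while $M_1'M_2$, $M_i'\hat M$ and $\hat M'\hat M$ all tend to $Q^\circ$.

We finish with a second-moment argument as in [22]. Let $x\sim N(0,I_m)$ be independent of everything else. Then $(M_1'x,M_2'x,\hat M'x)$ converges in law to $(\zeta+\zeta_1,\zeta+\zeta_2,\zeta)$, where $\zeta\sim N(0,Q^\circ)$ and $\zeta_1,\zeta_2\sim N(0,R^\circ-Q^\circ)$ are independent. Gaussian convolution gives $E[\ell_k(\zeta+\zeta_i;R^\circ)\mid\zeta]=\ell_k(\zeta;Q^\circ)$. The functions $\ell_k$ are bounded and continuous, so expanding the square yields
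$$E\Big(E[\ell_k(\tilde M'x;\tilde M'\tilde M)\mid\text{observations},x]-\ell_k(\hat M'x;Q^\circ)\Big)^2\to0 .$$
By (2), the probability of correct classification is at most the expectation of $\max_kp_k$ times the inner conditional expectation. This tends to $1-L(Q^\circ)$. ∎

For the second step, a *formal vector* $v$ is a real linear combination of symbols $P_{s_1}\cdots P_{s_l}Me_i$, where $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. Write $v[M]\in\mathcal H$ for its value, and $v[\tilde M]$ for its value with $\tilde M$ in place of $M$.

By Assumption 1, the inner products $\langle u[M],v[M]\rangle$ converge. They define a Hilbert space $\mathcal K$, on which the $P_s$ act as projections. A *$T$-vector* is a formal vector using only indices in $T\cup\{0\}$. Let $\Pi_T$ project onto the closure $\mathcal K_T$ of the $T$-vectors. It commutes with $P_s$ for $s\in T\cup\{0\}$.

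**Lemma 5.** *Suppose that a deterministic sequence $\tilde M$ satisfies:*

*(A) $\tilde M'W\tilde M-M'WM\to0$ for every walk in $T$;*

*(B) for each $T$-vector $u$ there is $C_u$ such that $\limsup|\langle u[\tilde M],v[M]\rangle|\le C_u\|\Pi_Tv\|$ for every formal vector $v$.*

*Let $r_m\to\infty$. Then there are orthogonal maps $O$ of $\mathcal H$ with $\operatorname{rank}(O-I)\le r_m$ and the following property. If $P_s$ is replaced by $OP_sO'$ for each $s\notin T\cup\{0\}$, the new walk matrices satisfy $\tilde M'\tilde W\tilde M-M'WM\to0$ for all walks.*

*Proof.* Work in the Banach space of bounded sequences of vectors in $\mathcal H$, modulo null sequences. The maps $v\mapsto v[M]$ and, by (A), $u\mapsto u[\tilde M]$ extend to maps $\iota$ on $\mathcal K$ and $\tilde\iota$ on $\mathcal K_T$. Both preserve limiting inner products. By (B) and continuity, $\tilde\iota(\mathcal K_T)$ and $\iota(\mathcal K_T^\perp)$ are asymptotically orthogonal. Therefore
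$$\jmath=\tilde\iota\,\Pi_T+\iota(1-\Pi_T)$$
preserves limiting inner products. It intertwines $P_s$ for $s\in T\cup\{0\}$, and it sends $Me_i$ to $\tilde Me_i$.

For any $r$ symbols $v_1,\dots,v_r$, the families $(\iota v_i)$ and $(\jmath v_i)$ have the same limiting Gram matrix. Matching their polar factors gives orthogonal maps $O$ with $\operatorname{rank}(O-I)\le2r$ and $O\iota v_i-\jmath v_i\to0$. Let $r$ grow slowly through an enumeration of all symbols. Then $O\iota v=\jmath v$ for every formal $v$, modulo null sequences.

Consequently $OP_sO'\jmath v=O\iota P_sv=\jmath P_sv$. So $\jmath$ intertwines every projection of the new system with the corresponding $P_s$ on $\mathcal K$. The assertion follows by induction on the length of the walk. ∎

*Completion of the proof.* With $g_j,H_j$ from (6), let $\pi_j=N(g_jM,H_j/m)$. For fixed $j$ and $\tilde M\sim\pi_j$, in probability,
$$\langle\tilde M,a\tilde M\rangle\to\varphi(g_jag_j)+\tau(H_ja),\qquad \langle u[\tilde M],v[M]\rangle\to\langle u_j,v\rangle_{\mathcal K}.\tag{10}$$
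Here $a\in\mathcal A_T$, $u$ is a $T$-vector, and $u_j$ is the $T$-vector with $u_j[M]=u[g_jM]$.

By (3) and (6), the first limit tends to $\varphi(a)$ as $j\to\infty$, and $\sup_j\|u_j\|<\infty$. In particular the limit $R_j$ of $\tilde M'\tilde M$ tends to $R$. We keep only those $j$ with $R_j\prec(I+R)/2$.

Enumerate the relations (10), with $a$ ranging over walk matrices tensored with matrix units and $u,v$ ranging over symbols. Let $\mathcal G_{j,m}$ be the set on which the first $j$ relations hold within $1/j$ and $\tilde M'\tilde M\preceq(I+R)/2$. Then $\pi_j(\mathcal G_{j,m})\to1$ as $m\to\infty$.

Lemma 4 gives a lower bound $L(I-V_j^\circ)$ for $\pi_j$ conditioned on this set. By (6) and the resolvent identity, $\alpha H_j(1+\alpha H_j)^{-1}\to c_T$ in $\|\cdot\|_2$. So $V_j^\circ\to V_T$ by Lemma 2.

Let $j=j(m)\to\infty$ slowly enough that the conditioned priors have least average error at least $L(Q_T)-o(1)$. Supply the given $T$-rule with the reference covariance. Then there are $\tilde M\in\mathcal G_{j(m),m}$ at which its error is at least $L(Q_T)-o(1)$. Every such sequence satisfies (A) and (B).

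Apply Lemma 5 with $r_m=o(m)$. Let $\tilde\Sigma$ be the Gram matrix of the feature coordinates after $O$ is applied to the datasets outside $T\cup\{0\}$. The covariance seen by the rule is unchanged. Each $\tilde W-W$ is bounded and has rank $o(m)$, so the limiting traces are unchanged too.

Draw $X$ from (1) with $\tilde M$. Let $Z=(Z_1,\dots,Z_S)$ be $\tilde\Sigma_{ZX}X$ plus independent Gaussian noise with covariance $\tilde\Sigma_{ZZ}-\tilde\Sigma_{ZX}\tilde\Sigma_{XZ}$. This sequence of problems lies in $\Omega$, and the rule has error at least $L(Q_T)-o(1)$ on it. ∎

### 6.4 Proof of Theorem 2

Put $\kappa=V_T/\alpha$. For an integrable $H\ge0$ let $a_H=1-\kappa(H+\kappa)^{-1}$. Completing the square gives, for bounded $a$,
$$(1-a)H(1-a)^*+a\kappa a^*=H:\kappa+(a-a_H)(H+\kappa)(a-a_H)^* .$$
Take $H=h_U$ and $a=a_{h_T}\in\mathcal M_T$. Inequality (4), applied to $(1-a)^*B(1-a)$ for $B\succeq0$, shows that the partial trace of the left side can only increase if $h_U$ is replaced by $h_T$. Hence
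$$\tau_d(h_U:\kappa)+\tau_d\big((a_{h_T}-a_{h_U})\kappa(a_{h_T}-a_{h_U})^*\big)\preceq\tau_d(h_T:\kappa).$$
Lemma 2 gives $V_U\preceq V_T$, that is, $Q_T\preceq Q_U$.

If (i) holds, then $V_U=V_T$ by Theorem 1 and Lemma 1. The second term on the left then vanishes. So $a_{h_T}=a_{h_U}$ in $L^2(\tau)$, which gives (ii). Conversely, (ii) implies (i) by (5).

Under (ii), the functional $\sigma=\varphi-\tau(h_T\,\cdot)$ is positive on $\mathcal M_U$, and $\sigma(1-z_T)=0$. The Cauchy–Schwarz inequality gives $\sigma(a)=\sigma(z_Taz_T)=\varphi(z_Taz_T)$, which is (iii).

Under (iii), we have $\tau(h_T\,\cdot)\le\varphi$ on $\mathcal M_U$. So $h_T\le h_U$ by (4) for $U$, while $\tau(h_U)\le\tau(h_T)$ by (4) for $T$. This proves (ii). ∎

### 6.5 Proof of Corollary 1 and Corollary 2

*Corollary 1.* Put $\delta_j=\tau(g_j^2)^{1/4}+1/j$. Let $E_j$ be the spectral projection of $g_j$ for eigenvalues of modulus at least $\delta_j$. Let $A$ span the columns of all matrices in the range of $E_j$. Its dimension is at most $d\operatorname{tr}(g_j^2)/\delta_j^2$. For any sufficiently large fixed $j$, this is eventually below $\varepsilon m$.

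The matrix $E_jg_jM$ is within $\delta_j\|M\|_F$ of $g_jM$. By (6), the limit of $(M-g_jM)'(M-g_jM)$ tends to $\tau_d(h)$ as $j\to\infty$. So by (9), the restricted minimax error is at most $L(R-\tau_d(h))$ for every $\varepsilon>0$.

For the converse, use the construction of Section 6.3. The covariance seen by the rule is fixed there, so $A$ is fixed, and we may take it orthonormal. Under $\pi_j$, the quantity $\|A'(\tilde M-g_jM)\|_F^2$ concentrates at
$$m^{-1}\operatorname{tr}\big((AA'\otimes I)H_j\big)\le td\varepsilon+m^{-1}\operatorname{tr}(H_j-t)_+\qquad(t>0).$$
As $m\to\infty$ and then $j\to\infty$, the right side tends to $\delta=td\varepsilon+\tau((h-t)_+)$. In the same limits, $(g_jM)'(g_jM)$ tends to $R-\tau_d(h)$.

Add this bound, with tolerance $1/j$, to the definition of $\mathcal G_{j,m}$. For $\delta\le1$ we obtain a sequence in $\Omega$ with
$$\tilde M'AA'\tilde M\preceq R-\tau_d(h)+(O(\sqrt\delta)+o(1))I .$$
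Choosing $t$ large and then $\varepsilon$ small makes $\delta$ arbitrarily small. This proves the formula for the limit.

If $h\ne0$, both $h:\kappa$ and $h-h:\kappa=h(h+\kappa)^{-1}h$ are positive and nonzero. The strict inequalities follow from Lemma 1. ∎

*Corollary 2.* For a constant density $h=t\in[0,R]$, the error given by (5) increases continuously and strictly from $L(R)$ to $L_\emptyset$. Let $t_T$ be the value that gives $\lambda_T$. Decomposing into level sets, write
$$R-t_T=\sum_{i=1}^qr_i\mathbf 1\{T\in\mathcal U_i\}.$$
Here $r_i>0$, $\sum r_i\le R$, and each family $\mathcal U_i$ is closed under taking supersets and omits $\emptyset$.

For each coordinate $X_i$ and each nonempty $U=\{s_1<\dots<s_l\}$, create one new unit-variance coordinate in each of $Z_{s_1},\dots,Z_{s_l}$. Arrange these in a path starting at $X_i$. Give each edge of the path correlation $2^{-S-1}$, except the last. The last edge gets this correlation if $i\le q$ and $U\in\mathcal U_i$, and zero otherwise.

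All other correlations are zero. The resulting matrix is diagonally dominant, so it is a covariance, and it can be realized as in Section 6.3. Take $M_i=\sqrt{r_i}$ for $i\le q$ and $M_{q+1}=(R-\sum r_i)^{1/2}$, with the other entries zero.

Walk matrices are diagonal, and their entries with $i>q$ all equal $\tau(W)$. Let $i\le q$. If $T\notin\mathcal U_i$, no walk in $T$ can cross a nonzero last edge, so $W_{ii}=\tau(W)$ for every such walk. If $T\in\mathcal U_i$, the walk out and back along the path for $T$ has $W_{ii}>\tau(W)$.

Thus $\tau$ is a point mass on the spectrum of $\mathcal A_T$, and $\varphi$ gives that point mass $t_T$. Hence $h_T=t_T$. ∎

### 6.6 Proof of Theorem 3

*(a)* On any algebra containing $\mathcal A_T$ on which $\tau$ and $\varphi$ exist, put
$$\psi(a)=\varphi(a)-\varphi(z_Taz_T)-\tau(h_Ta)=\lim_j\big[\varphi(a)-\varphi(g_jag_j)-\tau(H_ja)\big].\tag{11}$$
Then $|\psi(a)|\le3d\|a\|$. By Theorem 2, there are a walk in $U$ and a real $B$ with $\|B\|=1$ such that $\psi(W\otimes B)\ne0$.

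On $C$-regular sequences, each $\Sigma_{ss}^{-1}$ is uniformly approximated by polynomials in $\Sigma_{ss}$. So some fixed linear combination $W^\circ$ of products of blocks $\Sigma_{st}$ satisfies
$$\|W^\circ-W\|\le|\psi(W\otimes B)|/(6d).$$
Split the unlabeled sample into as many equal batches as the longest product has factors. Form $\hat W$ by estimating the $i$th factor of each product from the $i$th batch. Run the walk rule, using in Step 1 the first $j$ members of a fixed list of all products of $\hat W$, $\hat W'$ and walk matrices in $T$.

The second-moment matrix of $N$ independent sub-Gaussian vectors in dimension $p$ has norm $O(1+p/N)$ with probability tending to one [23, Remark 5.40]. So the estimated blocks, and $\hat W$, are bounded with probability tending to one.

A bilinear form of the error in one block, between bounded vectors independent of that batch, has mean zero and variance $O(1/N)$. Normalized traces are averages of such forms. Telescoping the products gives, in probability and for each $j$,
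$$\langle M,aM\rangle\to0,\qquad\langle g_jM,a\,g_jM\rangle\to0,\qquad m^{-1}\operatorname{tr}(H_ja)\to0,\tag{12}$$
where $a=(\hat W-W^\circ)\otimes B$.

Suppose that the error has upper limit at least $L_T$. The matrix $\hat W$ is independent of the labeled sample. So we can choose a bounded deterministic sequence of its values that satisfies (12) and whose conditional error has upper limit at least $L_T$. Pass to a subsequence that attains this upper limit and along which $\tau$ and $\varphi$ exist on the algebra generated by $\mathcal A_U$, $W^\circ$ and $\hat W$.

By (11) and (12), $\psi(\hat W\otimes B)=\psi(W^\circ\otimes B)\ne0$. Sections 6.1 and 6.2, and the comparison of fixed points in Section 6.4, use only that the generators are real and bounded and that $\tau$ and $\varphi$ exist. They therefore apply to the algebra generated by $\mathcal A_T$ and $\hat W$.

Condition (iii) fails for that algebra. So the conditional error has upper limit strictly below $L_T$, a contradiction.

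*(b)* Take a regular reference sequence in Section 6.3, and whiten each dataset, which leaves the walk matrices unchanged. Let $\Sigma$ be its joint covariance. Choose $r_m\to\infty$ with $(N+1)r_m^2=o(m)$.

Enumerate the walks. For each $\tilde M$ with $\tilde M'\tilde M\preceq(I+R)/2$, choose $O$ measurably to minimize
$$\sum_i2^{-i}\|\tilde M'\tilde W_i\tilde M-M'W_iM\|$$
over the compact set of orthogonal maps with $\operatorname{rank}(O-I)\le r_m$. By Lemma 5, this restores the profile along every sequence satisfying (A) and (B).

Replace $\Sigma$ and $\tilde\Sigma$ by their convex combinations with $I$, giving $I$ the weight $1/r_m$. This changes each walk matrix by $o(1)$, and the covariance seen by the rule still does not depend on $\tilde M$. The two covariances now have eigenvalues in $[1/r_m,S+1]$ and differ by rank at most $2r_m$. The distribution constructed from $\tilde\Sigma$ in Section 6.3 is regular.

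Let $F_X$ be the law of $X$. The divergence of one unlabeled observation from $N(0,\Sigma)$ is at most
$$\mathrm{KL}\big(F_X\,\|\,N(0,I)\big)+\mathrm{KL}\big(N(0,\tilde\Sigma)\,\|\,N(0,\Sigma)\big)=O(1)+O(r_m^2).$$
The first term is bounded because the $\ell_k$ in (2) are bounded. The whole unlabeled sample thus has divergence $o(m)$. Lemma 4 applies with this sample as the extra observation, and the proof of Theorem 1(b) goes through unchanged. ∎

### 6.7 Comments

The least favorable priors explain the two terms of (3). The singular part of the class means can be confined, up to arbitrarily small error, to an arbitrarily small fraction of the dimensions. The labels therefore recover it at no asymptotic cost.

In the worst case, the remaining part behaves like a Gaussian vector with covariance $h_T/m$. An additional dataset helps either by revealing further structure in this covariance or by moving some of its mass into the singular part. Theorem 2 shows that there is no other way for it to help.
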